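# Follow One Client: A Short Convergence Proof for Correlation-Based Client Selection in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Active client selection makes the objective of federated learning (FL) change from round to round. In their analysis of FedCor, Tang et al. prove that the global model tracks the minimizer of the selected clients' loss with mean squared error $O(1/t)$. Their proof imports a FedAvg analysis that controls a virtual averaged model, its gradient variance, and the disagreement between clients. We give a short, self-contained proof that needs none of these estimates. It follows a single random client through each round and applies the classical distance estimate for incremental subgradient methods. The assumptions, learning rates and explicit constant of the theorem are unchanged. The argument also reduces one term of that constant from cubic to quadratic order in the number of local iterations.

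## 1. Introduction

In federated learning [2], a server repeatedly selects a few clients, lets each of them run $E$ local iterations, and averages their models. With heterogeneous data, a biased selection can speed up training, but it can also leave an error that does not vanish [3].

Tang et al. [1] introduce FedCor, which selects clients using the correlations between their loss changes. Their convergence theorem [1, Theorem 1, Appendix B.3] concerns a proxy of this strategy. It bounds the mean squared distance between the global model and the minimizer of the selected clients' loss by $\nu/(t+\gamma)$, with an explicit $\nu$. Much of the work is done by a lemma quoted from Li et al. [4], which in turn rests on three lemmas about the averaged local iterates.

Our proof avoids that analysis through two observations:

1. **The benefit of averaging is not needed.** By Jensen's inequality, the aggregated model is at least as close to the target, in mean square, as the model of a random selected client.
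2. **Heterogeneity disappears at the start of a round.** All clients start from the same point. At that point, the expected loss of a random selected client is exactly the loss of the selected group.

A toy example shows why the first step is affordable. Two clients with losses $\frac12(w\pm1)^2$ start at their joint minimizer $0$ and take $E$ gradient steps of small size $\eta$. Their average stays at $0$, while each client ends at squared distance at most $E^2\eta^2$. An $O(1/t)$ rate allows an error of order $\eta^2$ per round.

Our contributions are as follows:

1. We prove the theorem of [1] from two short lemmas. The only result cited in the proof is that a smooth convex function has a Lipschitz gradient.
2. We obtain the constant exactly as printed in [1] for every $E\ge2$. This is the multi-iteration setting of that paper, and its proof requires it. We also treat $E=1$, with a misprint in the constant corrected.
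3. We turn the qualitative consistency result of [1] into an inequality, which transfers the rate to the global optimum.

## 2. Related Work

Standard analyses of local SGD follow the virtual average of the local models and bound the clients' deviation from it [4, 5]. Sharper analyses retain this structure [6, 7]. Tang et al. [1] combine the lemma of [4] with a bound on the movement of the target. We know of no other proof of their theorem. We keep its outline: bound the movement, bound one round of training, and finish with the induction used in [4]. Separating optimization error from target movement is also standard in stochastic tracking [12].

Our replacement for the lemma of [4] comes from incremental subgradient methods. Nedić and Bertsekas [8] compare each loss along a cycle with its value at the start of the cycle, and Ram et al. [9, Lemma 3.1] give a stochastic version. De Oliveira et al. [10] use this comparison for parallel sequences whose endpoints are averaged. Closest to our argument, Rahimi and Kalogerias [11] apply Jensen's inequality and per-client estimates to FedAvg, obtaining an $O(1/\sqrt T)$ rate for convex losses under i.i.d. participation. Lemma 2 is a strongly convex version of these estimates. What we add is that it gives enough contraction to recover the full theorem of [1], including its constant.

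## 3. Preliminary

There are $N$ clients with losses $l_k$. The global loss is $L=\sum_kp_kl_k$, where $p$ is a probability vector, and its minimizer is $w^*$. At the start of round $t\ge1$, the server selects a set $K_t$ of $C$ clients. The round consists of the updates

$$
w_k^{t,0}=w^t,\qquad w_k^{t,i+1}=w_k^{t,i}-\eta_tg_k^{t,i},\qquad w^{t+1}=\frac1C\sum_{k\in K_t}w_k^{t,E},
$$

where $g_k^{t,i}$ is a mini-batch gradient at $w_k^{t,i}$. The group loss, the target and the tracking error are

$$
L_{K_t}=\frac1C\sum_{k\in K_t}l_k,\qquad z^t=\arg\min_wL_{K_t}(w),\qquad \Delta_t=\mathbb E\|w^t-z^t\|^2 .
$$

The Gaussian model of [1] assigns to the clients the covariance matrix

$$
\Sigma^t_{j,k}=\frac{\eta_t^2}{C}\nabla l_j(w^t)^TBB^T\nabla l_k(w^t), \tag{1}
$$

where $B$ is a fixed matrix. Let $b$ be the largest eigenvalue of $BB^T$. The *proxy strategy* selects the $C$ clients with the largest scores $\sum_jp_j\Sigma^t_{j,k}$.

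Assumptions 1 and 2 of [1] serve to derive formula (1) and the selection rule, and we need nothing else from them. The following are Assumptions 3–7 of [1].

**Assumption 1.** Each $l_k$ is $m$-strongly convex and $M$-smooth, with $0<m\le M$. That is, for all $v,w$,

$$
\frac m2\|v-w\|^2\le l_k(v)-l_k(w)-\langle\nabla l_k(w),v-w\rangle\le\frac M2\|v-w\|^2 .
$$

**Assumption 2.** For every client $k$, at $w^t$ and at its local iterates, the mini-batch gradient has mean $\nabla l_k$, variance at most $s_k^2$, and second moment at most $G^2$, given the past.

**Assumption 3.** For every $t$, we have $\mathbb E\|z^{t+1}-z^t\|^2\le\delta\,\mathbb E\sum_{j,k}|\Sigma^{t+1}_{j,k}-\Sigma^t_{j,k}|$.

Assumption 2 implies $\|\nabla l_k(w^t)\|\le G$. We also use the textbook fact that a convex $M$-smooth function has an $M$-Lipschitz gradient [13, Theorem 2.1.5].

As in [1], the learning rate throughout is

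$$
\eta_t=\frac\beta{t+\gamma},\qquad \beta>\frac1m,\qquad\gamma>0,\qquad\eta_1\le\frac1{4M}. \tag{2}
$$

## 4. Methodology

Section 4.1 explains the role of $\Delta_t$ and introduces the random client. Section 4.2 bounds how far the target moves in one round, and Section 4.3 bounds how fast training approaches it. Section 4.4 combines the two bounds into the theorem. Section 4.5 compares the argument with the original one.

### 4.1. Problem Formulation

Our goal is to bound $\Delta_t$. Tang et al. motivate this goal by showing that $\Delta_t\to0$ implies convergence to $w^*$ [1, Corollary 3]. Their argument uses equal weights and a nonsingular $BB^T$. The following quantitative version is proved in Appendix A.1 and is not needed for the theorem.

**Proposition 1.** *Suppose that Assumption 1 holds, that $p_k\le1/C$ for all $k$, and that $BB^T$ has smallest eigenvalue $b_0>0$. Under the proxy strategy,*

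$$
\mathbb E\|w^t-w^*\|^2\le\frac{bM^2}{b_0m^2}\,\Delta_t .
$$

From now on, fix a round $t$ and write $\eta=\eta_t$ and $a=\eta m$. By (2), $0<a\le m/(4M)\le1/4$.

Draw a client $\kappa$ uniformly from $K_t$, using fresh randomness, and let $x_i=w_\kappa^{t,i}$ be its trajectory. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Each step has $L^2$ norm at most $\eta G$, so

$$
\|x_i-w^t\|_{L^2}\le i\eta G. \tag{3}
$$

Averaging $x_E$ over $\kappa$ gives $w^{t+1}$. Hence Jensen's inequality gives

$$
\|w^{t+1}-y\|_{L^2}\le\|x_E-y\|_{L^2}\qquad\text{for }y=w^t\text{ and }y=z^t. \tag{4}
$$

### 4.2. Movement of the Target

The first lemma is a version of [1, Lemma 4]. Absorbing the learning rate into the gradients reduces it to one application of the product rule.

**Lemma 1.** *Under Assumptions 1–3,*

$$
\mathbb E\|z^{t+1}-z^t\|^2\le\frac{\delta bN^2G^2}{C}\cdot2(m+ME)\,\eta^3 .
$$

*Proof.* Put $u_k=\eta\nabla l_k(w^t)$ and $v_k=\eta_{t+1}\nabla l_k(w^{t+1})$. Both have norm at most $\eta G$. We have $\eta-\eta_{t+1}=\eta\eta_{t+1}/\beta\le m\eta^2$, so (3) and (4) give

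$$
\mathbb E\|v_k-u_k\|\le(\eta-\eta_{t+1})G+\eta M\,\mathbb E\|w^{t+1}-w^t\|\le(m+ME)\eta^2G .
$$

By (1),

$$
C(\Sigma^{t+1}_{j,k}-\Sigma^t_{j,k})=(v_j-u_j)^TBB^Tv_k+u_j^TBB^T(v_k-u_k).
$$

Each term on the right has expected absolute value at most $b(m+ME)\eta^3G^2$. Sum over the $N^2$ entries and apply Assumption 3. ∎

### 4.3. Progress of One Client

The second lemma replaces the whole imported FedAvg analysis.

**Lemma 2.** *Under Assumptions 1 and 2,*

$$
\mathbb E\|w^{t+1}-z^t\|^2\le(1-a)^{2E}\Delta_t+E^2\eta^2G^2 .
$$

*Proof.* Let $r_i=\mathbb E\|x_i-z^t\|^2$, so that $r_0=\Delta_t$. The target $z^t$ is fixed before the mini-batches of the round are drawn. Expanding the square and using strong convexity therefore gives

$$
\begin{aligned}
r_{i+1}&\le r_i-2\eta\,\mathbb E\langle\nabla l_\kappa(x_i),x_i-z^t\rangle+\eta^2G^2\\
&\le(1-a)r_i-2\eta\,\mathbb E[l_\kappa(x_i)-l_\kappa(z^t)]+\eta^2G^2 .
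\end{aligned}
$$

Bound $l_\kappa(x_i)$ from below by the tangent plane at $w^t$, and average over $\kappa$:

$$
\begin{aligned}
\mathbb E[l_\kappa(x_i)-l_\kappa(z^t)]
&\ge\mathbb E[L_{K_t}(w^t)-L_{K_t}(z^t)]+\mathbb E\langle\nabla l_\kappa(w^t),x_i-w^t\rangle\\
&\ge\frac m2r_0-i\eta G^2 .
\end{aligned}
$$

The last step uses (3) and the strong convexity of $L_{K_t}$ at its minimizer. Substituting, and adding $r_0$ to both sides, we get

$$
r_{i+1}+r_0\le(1-a)(r_i+r_0)+(2i+1)\eta^2G^2 .
$$

The first $E$ odd numbers sum to $E^2$, so

$$
r_E\le\big(2(1-a)^E-1\big)r_0+E^2\eta^2G^2 .
$$

The lemma follows from $2x-1\le x^2$ and (4). ∎

### 4.4. Convergence Analysis

We now state the theorem with the constants printed in [1]. It holds for every selection rule that satisfies the assumptions, and in particular for the proxy strategy.

**Theorem 1** (Tang et al. [1])**.** *Let $E\ge2$, and suppose that Assumptions 1–3 and (2) hold. Then, for all $t\ge1$,*

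$$
\Delta_t\le\frac\nu{t+\gamma},\qquad
\nu=\max\Big\{\frac{\beta^2(\tilde F+\tilde D)}{\beta m-1},\ (\gamma+1)\Delta_1\Big\},
$$

*where*

$$
\begin{aligned}
\tilde F&=2E\max_t\Big[\frac1C\sum_{k\in K_t}s_k^2+6M\Gamma_t+8(E-1)^2G^2\Big],\\
\Gamma_t&=\min L_{K_t}-\frac1C\sum_{k\in K_t}\min l_k\ \ge0,\\
\tilde D&=\Big(\frac1m+\frac1{4M}\Big)\delta D,\qquad
D=\frac{bN^2}C\Big(2mG^2+2MEG+\frac14ME^2G^2\Big).
\end{aligned}
$$

*The maximum in $\tilde F$ runs over all selections that can occur.*

*Proof.* Put $q=(1-a)^2$, so that $\frac12\le q\le1-a$. We first rewrite the two lemmas as

$$
\mathbb E\|w^{t+1}-z^t\|^2\le q^2\Delta_t+\frac{\eta^2\tilde F}2,\qquad
\mathbb E\|z^{t+1}-z^t\|^2\le(1-q)^2\,\frac{\eta\tilde D}m . \tag{5}
$$

The first bound follows from Lemma 2, because $E\ge2$ and $\tilde F\ge2E^2G^2$. For the second, note that

$$
(2-a)^2\Big(2m+\frac{ME^2}4\Big)\ge(1-a)(8m+ME^2)\ge6m+M(2E-4a)\ge2(m+ME).
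$$

Here we used $(1-a)E^2-(2E-4a)=(E-2)(E-a(E+2))\ge0$ and $4aM\le m$. The bound in Lemma 1 is thus at most $(2-a)^2\eta^3\delta D$. Since $1-q=\eta m(2-a)$ and $\delta D\le m\tilde D$, this proves (5).

By convexity, $\|x+y\|^2\le\|x\|^2/q+\|y\|^2/(1-q)$. Apply this with $x=w^{t+1}-z^t$ and $y=z^t-z^{t+1}$. Using (5), $2q\ge1$ and $\eta\le(1-q)/m$, we obtain

$$
\Delta_{t+1}\le q\,\Delta_t+(1-q)\,\frac{\eta(\tilde F+\tilde D)}m .
$$

The claim holds at $t=1$. Suppose that $\Delta_t\le\nu/n$, where $n=t+\gamma$. The definition of $\nu$ gives $\eta(\tilde F+\tilde D)/m\le\frac\nu n\big(1-\frac1{\beta m}\big)$. Since $1-q\ge a=\beta m/n$,

$$
\Delta_{t+1}\le\frac\nu n\Big(1-\frac{1-q}{\beta m}\Big)\le\frac\nu n\Big(1-\frac1n\Big)\le\frac\nu{n+1}.
$$

This completes the induction. ∎

### 4.5. Insights into the Proof

**(i) What is removed.** The original proof depends on a one-step inequality for the virtual average, a variance bound and a client-divergence bound [4, Lemmas 1–3]. It then unrolls their combination over a round. Lemma 2 does all of this work with one scalar recursion. It uses neither smoothness, nor the variances $s_k^2$, nor the heterogeneity $\Gamma_t$. Jensen's inequality discards the variance reduction from averaging $C$ clients, but the term $\tilde F$ of [1] does not contain that gain either.

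**(ii) What is gained.** The proof uses only

$$
\tilde F\ge2E^2G^2,\qquad \tilde D\ge\frac{\delta bN^2G^2}{Cm}\Big(2m+\frac{ME^2}4\Big).
$$

The theorem therefore holds with these right-hand sides in place of $\tilde F$ and $\tilde D$. By comparison, the original $\tilde F$ is at least $16E(E-1)^2G^2$.

**(iii) Two details of the original.** The term $2MEG$ in $D$ appears to be a misprint: substituting the displacement bound $\eta_tEG$ into [1, Lemma 4] gives $2MEG^2$. Our proof does not use this term, so it establishes both versions for $E\ge2$.

The condition $E\ge2$ is not written in the original theorem. However, [1] describes clients that perform multiple local iterations, and its proof uses $(1-\eta_tm)^{E-1}\le1-\eta_tm$, which fails at $E=1$. Appendix A.2 proves the case $E=1$ with the corrected term.

## 5. Conclusion and Future Work

The convergence theorem of Tang et al. follows from the trajectory of one random client and a product-rule estimate for the covariance. Under the conditions of Proposition 1, it gives $\mathbb E\|w^t-w^*\|^2=O(1/t)$ for the proxy strategy. Like the original, our result assumes bounded gradient moments along the iterates and a target that is stable under changes of the covariance. It would be useful to derive that stability from the selection rule, and to extend Proposition 1 from the proxy to FedCor itself.

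## Appendix A. Additional Proofs

### A.1. Proof of Proposition 1

Evaluate all gradients at $w^t$. By (1), the score of client $k$ is $\eta_t^2h_k/C$, where $h_k=\langle B^T\nabla L,B^T\nabla l_k\rangle$. Let $\theta$ be the smallest $h_k$ among the selected clients. Every term of

$$
\sum_k\Big(\frac{\mathbf 1\{k\in K_t\}}C-p_k\Big)(h_k-\theta)
$$

is nonnegative, and the coefficients in the first factor sum to zero. Hence

$$
\|B^T\nabla L\|^2=\sum_kp_kh_k\le\frac1C\sum_{k\in K_t}h_k=\langle B^T\nabla L,B^T\nabla L_{K_t}\rangle .
$$

Strong convexity, Cauchy–Schwarz and smoothness now give, in that order,

$$
b_0m^2\|w^t-w^*\|^2\le\|B^T\nabla L\|^2\le\|B^T\nabla L_{K_t}\|^2\le bM^2\|w^t-z^t\|^2 .
$$

Take expectations. ∎

### A.2. A Single Local Iteration

**Proposition 2.** *Theorem 1 holds for $E=1$ with $2MEG^2$ in place of $2MEG$.*

*Proof.* The proof of Theorem 1 needs only that (5) holds for some $q\in[\frac12,1-a]$. Take $q=1-a$. Lemma 1 gives

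$$
\mathbb E\|z^{t+1}-z^t\|^2\le\delta D\eta^3\le a^2\eta\tilde D/m,
$$

which is the second bound in (5).

For the first bound, the function $\phi(w)=\frac12\|w\|^2-\eta L_{K_t}(w)$ is convex and $q$-smooth. So $\nabla\phi$ is $q$-Lipschitz, and it fixes $z^t$. We have $w^{t+1}=\nabla\phi(w^t)-\eta\zeta$, where $\zeta$ is the averaged gradient noise. Given the past, $\zeta$ has mean zero and second moment at most $\frac1C\sum_{k\in K_t}s_k^2\le\tilde F/2$. Therefore $\mathbb E\|w^{t+1}-z^t\|^2\le q^2\Delta_t+\eta^2\tilde F/2$. ∎

**Remark.** For $E=1$ and arbitrary $B$, we do not claim the misprinted constant. This leaves out no case of the literal statement in [1]. With finitely many selections and mini-batches, an exactly Gaussian update forces $B=0$, and the two constants then coincide. None of our proofs uses this degeneracy.
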